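\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\numberwithin{equation}{section}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tG}{\widetilde{G}}

\begin{document}
\title{How far beyond decomposable graphs? The number and typical structure of Generalized Bartlett graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khare, Rajaratnam and Saha introduced Generalized Bartlett (GB) graphs to extend Bayesian computation beyond decomposable graphs, and asked how much larger the new class is. We answer this question by finding the number and the typical structure of GB graphs with $p$ vertices and $m$ edges. We work with the graphs of tree-independence number at most $k$, which are the decomposable graphs for $k=1$ and the GB graphs for $k=2$. For every $k$ there is a sharp threshold at $m=\frac{3k}{2}p\log p$. Above it, and up to any edge density less than one, almost every graph in the class splits into $k$ cliques and an independent set, and we obtain an asymptotic formula for the number of graphs. Between $p$ and the threshold almost none does. The threshold is new even for decomposable graphs. In the sparse range above it, GB graphs outnumber decomposable graphs by a factor $(2+o(1))^{m/2}$, yet a typical GB graph is only $o(m)$ edges away from being decomposable. Finally, the Bernoulli prior restricted to either class has a discontinuous phase transition at edge probability $\log p/\sqrt{2p}$.
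\end{abstract}

\section{Introduction}

Bayesian model selection for Gaussian graphical models is often carried out over a class of graphs for which posterior computation is feasible. Since Dawid and Lauritzen (1993), this has usually been the class of decomposable graphs. Khare, Rajaratnam and Saha (2015) enlarged it to the class of Generalized Bartlett (GB) graphs, on which their generalized $G$-Wishart distributions have a Gibbs sampler with standard conditionals. They asked how much larger this class is, and remarked that even an approximate formula for its size is hard to obtain. Their computer search shows that $86\%$ of the connected graphs on ten vertices are GB, while $0.9\%$ are decomposable.

The question also bears on the choice of a prior. Common priors on a class of graphs are the uniform prior, the restricted Bernoulli prior (Jones et al., 2005), and the size based prior (Armstrong et al., 2009). All three are uniform given the number $m$ of edges. The last one is defined through the number of graphs of each size, which Armstrong et al.\ estimate by simulation. To know what these priors assume, one must know what a uniformly chosen member of the class with $m$ edges looks like, especially when $m$ is much smaller than $p^2$.

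Most earlier work does not fix $m$. Bender, Richmond and Wormald (1985) proved that almost every decomposable graph splits into a clique and an independent set. Pr\"omel and Steger (1991) proved the same for graphs with no induced $4$-cycle, and Balogh and Butterfield (2011) extended this to other forbidden induced subgraphs. These theorems describe graphs of edge density near $1/2$. Castellv\'i et al.\ (2024) count decomposable graphs with bounded cliques. The closest result we know of is due to Morris, Samotij and Saxton (2024): if $p^{4/3}\log^4p\le m=o(p^2)$, almost every graph with $m$ edges and no induced $4$-cycle is \emph{approximately} split. Sharp thresholds for \emph{exact} structure are known for graphs without a clique of given size (Osthus, Pr\"omel and Taraz, 2003; Balogh et al., 2016).

In this paper we prove such a sharp threshold for decomposable graphs, for GB graphs, and for every further level of the hierarchy that they begin. As in Erd\H{o}s, Kleitman and Rothschild (1976), we first find the structure approximately and then remove the defects. The main difficulty is that the threshold occurs at average degree of order $\log p$. There we can afford to record neither an elimination ordering nor a decomposable cover. We therefore use a code which is built from the ordering but can be decoded without it. Our counts are for labelled graphs. Below the threshold they are only logarithmic, and we do not treat the critical window or edge densities tending to one.

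Section \ref{s:pre} collects notation and the results we quote. Section \ref{s:main} states the theorems, and Section \ref{s:code} introduces the code. Sections \ref{s:approx} and \ref{s:exact} establish the approximate and the exact structure. Section \ref{s:app} discusses statistical consequences. The longer proofs are in the Supplemental Document.

\section{Preliminaries}\label{s:pre}

\subsection{Graph theoretic preliminaries}

Let $G=(V,E)$ be a graph on $V=\{1,\dots,p\}$. For $S\subset V$, let $e(S)$ and $\alpha(S)$ be the number of edges and the independence number of the induced subgraph $G[S]$. A decomposable cover of $G$ is a decomposable graph on $V$ containing $G$. Cliques need not be maximal.

\begin{Def}
The class $\cG_k(p)$ consists of the graphs $G$ having a decomposable cover $\tG$ such that $\alpha(S)\le k$ for every clique $S$ of $\tG$. Its members with $m$ edges form $\cG_k(p,m)$. The sizes of these classes are $N_k(p)$ and $N_k(p,m)$.
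\end{Def}

\noindent
These are the graphs of tree-independence number at most $k$ (Yolov, 2018; Dallard, Milani\v{c} and \v{S}torgel, 2024). Clearly $\cG_1$ is the class of decomposable graphs. By Lemma 2 of Khare et al.\ (2015), $\cG_2$ is the class of GB graphs. We fix one such cover $\tG$ for each $G\in\cG_k(p)$.

\begin{Def}
A graph is \textbf{$k$-split} if its vertex set can be partitioned into an independent set $C_0$ and cliques $C_1,\dots,C_k$, some of which may be empty.
\end{Def}

\noindent
We use the following facts.
\begin{enumerate}[({G}1)]
\item The class $\cG_k$ is closed under taking induced subgraphs. If $\alpha(P)\le k$ and $V\setminus P$ is independent, then completing $P$ shows that $G\in\cG_k$. In particular $k$-split graphs are in $\cG_k$.
\item In a decomposable graph, the common neighbours of two non-adjacent vertices form a clique. Hence $K_{k+1,k+1}\notin\cG_k$. A decomposable graph with $q$ vertices and clique number $\omega$ has at least $\binom{q-\omega+1}{2}$ non-edges.
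\item The graph $\tG$ has a perfect elimination ordering ending with any prescribed clique. Given such an ordering, direct each edge towards its later end. The set $N^+(v)$ of out-neighbours of $v$ in $G$ is a clique of $\tG$, so $\alpha(N^+(v))\le k$.
\item (Caro--Wei and Tur\'an.) If $\alpha(S)\le j$, then $\sum_{v\in S}(1+\deg_{G[S]}v)^{-1}\le j$, and hence $e(S)\ge |S|(|S|-j)/(2j)$.
\item The \emph{$t$-core} of $G$ is the largest set inducing a subgraph of minimum degree at least $t$. A vertex $v$ outside it has fewer than $t$ neighbours in it. Also $|N^+(v)|<2kt+k$, since otherwise (G4) gives a subgraph of minimum degree at least $t$ inside $N^+(v)$.
\end{enumerate}

\subsection{Probabilistic preliminaries}

Throughout, $k\ge1$ and $\varepsilon>0$ are fixed and $p\to\infty$. ``Almost all'' means a proportion tending to one. Error terms are uniform over the graphs under discussion. For $\lambda>0$, the \emph{weight} of a set of vertices or edges is $\lambda$ raised to its size, and the weight of a graph is $\lambda^{|E|}$. Let $Z_k(\lambda)$ be the total weight of $\cG_k(p)$. Besides standard binomial and hypergeometric estimates, we quote three results.
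\begin{enumerate}[(P1)]
\item (Janson's inequality; Janson, {\L}uczak and Ruci\'nski, 2000, Theorem 2.18.) Choose the vertices of a graph independently. The probability that no edge has both ends chosen is at most $\exp(-\mu^2/\bar\Delta)$. Here $\mu$ is the expected number of such edges, and $\bar\Delta$ is the expected number of ordered pairs of such edges which are equal or share a vertex.
\item (Osthus et al., 2003; Balogh et al., 2016.) Fix $k\ge2$ and $c>0$. As $q\to\infty$, almost all $K_{k+1}$-free graphs with $q$ vertices and $r$ edges are $k$-partite, uniformly over the feasible $r\ge cq^2$.
\item (Chatterjee and Varadhan, 2011.) Fix $\theta\in(0,1)$, put $h(x)=x\log\frac{x}{\theta}+(1-x)\log\frac{1-x}{1-\theta}$, and let $J(W)=\iint h(W)$. Then $J$ is lower semicontinuous on the compact space of graphons. The random graph $G(p,\theta)$ lies in a closed set $\mathcal K$ with probability at most $\exp\{-\frac{p^2}{2}(\min_{\mathcal K}J-o(1))\}$.
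\end{enumerate}
For graphons, the cut distance and the counting lemma, see Lov\'asz (2012).

\section{The number and structure of Generalized Bartlett graphs}\label{s:main}

Our main result locates the point at which a typical graph becomes $k$-split.

\begin{thm}\label{t:main}
Let $m_k=\frac{3k}{2}\,p\log p$.
\begin{enumerate}[(a)]
\item If $(1+\varepsilon)m_k\le m\le(1-\varepsilon)\binom p2$, then almost all graphs in $\cG_k(p,m)$ are $k$-split, and
\begin{equation}\label{e:formula}
N_k(p,m)\sim\frac1{k!}\sum_{c_0+\dots+c_k=p}\frac{p!}{c_0!\cdots c_k!}
\binom{\sum_{0\le i<j\le k}c_ic_j}{m-\sum_{i=1}^k\binom{c_i}{2}} .
\end{equation}
If also $m=o(p^2)$, then in almost all of these graphs each of the $k$ cliques has $(1+o(1))\sqrt{2m/\{k\log(p^2/m)\}}$ vertices.
\item If $p\le m\le(1-\varepsilon)m_k$, then almost no graph in $\cG_k(p,m)$ is $k$-split.
\end{enumerate}
\end{thm}

\noindent
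The next theorem gives closed forms, and extends the count down to $m=p$.

\begin{thm}\label{t:count}
\begin{enumerate}[(a)]
\item Let $\vartheta_k(p)=\sum 2^{-\frac12\sum_i(c_i-p/(k+1))^2}$, summed over all integer vectors $(c_0,\dots,c_k)$ with sum $p$. This depends only on $p$ modulo $k+1$, and
\[
N_k(p)\sim\vartheta_k(p)\,\frac{(k+1)^{p+(k+1)/2}}{k!\,(2\pi p)^{k/2}}\;2^{kp^2/(2k+2)} .
\]
\item If $(1+\varepsilon)kp\log p\le m=o(p^2)$, then
\[
N_k(p,m)=\left(\frac{(2ek+o(1))\,p^2}{m\log(p^2/m)}\right)^{m/2}.
\]
\item If $p\le m\le p\log^2p$, then $N_k(p,m)=p^{(m+p)/2+o(m)}$.
\end{enumerate}
\end{thm}

\noindent
For $k=1$, part (a) is due to Bender et al.\ (1985). For larger $k$ it is within the scope of Balogh and Butterfield (2011), applied to $K_{k+1,k+1}$. We include it because it is the count that Khare et al.\ ask for.

The restricted Bernoulli prior with edge odds $\lambda$ gives $G\in\cG_k(p)$ the probability $\lambda^{|E|}/Z_k(\lambda)$. It has two distinct transitions.

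\begin{thm}\label{t:prior}
Let $\lambda\to0$ and $\lambda\sqrt p/\log p\to\gamma\in(0,\infty]$. Under the restricted Bernoulli prior, in probability,
\[
\frac{|E|\log(1/\lambda)}{p^2\lambda^2}\longrightarrow
\begin{cases}k-1,&\gamma<1/\sqrt2,\\ k,&\gamma>1/\sqrt2.\end{cases}
\]
The probability that $G$ is $k$-split tends to $0$ if $\gamma<\sqrt3/2$, and to $1$ if $\gamma>\sqrt3/2$.
\end{thm}

\noindent
Theorem \ref{t:main}(a) is proved in Section \ref{s:exact}. The other statements are proved in Supplemental Sections \ref{a:count}--\ref{a:prior}.

\section{A code for graphs in $\cG_k$}\label{s:code}

Fix $G\in\cG_k(p)$, a perfect elimination ordering of $\tG$, and a set $P\subset V$. The \emph{list} of a vertex $v\notin P$ consists of $N^+(v)\setminus P$ in increasing order of labels, followed by $N(v)\cap P$ in increasing order of labels.

The \emph{pivots} of a vertex $u$ are found as follows. Take the vertex of $N^+(u)\setminus P$ that is eliminated first, discard it and its out-neighbours, and repeat until nothing is left. The pivots are pairwise non-adjacent, so their number $i(u)$ is at most $k$.

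\begin{Def}
The \textbf{code} of $u$ consists of the following.
\begin{enumerate}[(i)]
\item The pivots of $u$.
\item A set of positions in the list of each pivot. These record the other vertices of $N^+(u)\setminus P$ and, if $u\notin P$, the vertices of $N^+(u)\cap P$ adjacent to a pivot. Each is recorded in the first list containing it.
\item If $u\notin P$, the set $R(u)\subset P$ of the remaining out-neighbours.
\end{enumerate}
Its weight is $\lambda$ raised to the number of vertices recorded.
\end{Def}

\noindent
The set $R(u)$ is a clique of $\tG[P]$, and $\alpha(R(u))\le k-i(u)$.

\begin{lem}\label{l:code}
The set $P$, the graph $G[P]$ and the codes determine $G$, without knowledge of the ordering. The weight of $G$ is $\lambda^{e(P)}$ times the product of the weights of the codes.
\end{lem}
\begin{proof}
The relation ``$v$ is a pivot of $u$'' is acyclic and can be read from the codes. By induction along it we recover $N^+(u)\setminus P$ for all $u\notin P$, since this uses only the first part of each list. We then recover $N^+(u)\setminus P$ for $u\in P$. A second induction recovers $N(u)\cap P$ for all $u\notin P$. Each edge not inside $P$ is recorded exactly once.
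\end{proof}

\noindent
The next lemma bounds the choices for $R(u)$. Let $Q_j(P)$ be the total weight of the sets $S\subset P$ with $\alpha(S)\le j$.

\begin{lem}\label{l:Q}
\begin{enumerate}[(a)]
\item $Q_j(P)\le(1+\lambda|P|)^j\exp\{\lambda\sqrt{2j\,e(P)}\}$.
\item If all but $r$ vertices of $G[P]$ have degree at most $\Delta$, then $Q_j(P)\le(1+\lambda|P|)^j(1+\lambda)^{r+j\Delta}$.
\item If $\tG[P]$ has clique number $\omega$, its cliques have total weight at most $(1+\lambda|P|)(1+\lambda)^\omega$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We may assume $j\ge1$. Let $w_s$ be the contribution of the sets of size $s$, and let $z=\lambda\sqrt{2j\,e(P)}$. Count pairs consisting of such a set and an edge inside it, and delete the ends of the edge. By (G4), for $s>j$,
\[
w_s\le \frac{z^2w_{s-2}}{s(s-j)}\le\frac{z^2w_{s-2}}{(s-j+1)(s-j)} .
\]
Hence $Q_j(P)\le(w_0+\dots+w_j)\cosh z$, which gives the bound.

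(b) Remove the $r$ exceptional vertices from $S$. What remains consists of a maximal independent set, of size at most $j$, and some of its neighbours.

(c) A nonempty clique consists of its first vertex in the ordering and some out-neighbours of that vertex in $\tG[P]$.
\end{proof}

\noindent
We also need a version of the standard separator property of tree decompositions.

\begin{lem}\label{l:part}
Let $\tG$ have clique number at most $w$, and let $B\ge1$ be an integer. Then $V$ can be partitioned into at most $1+p/B$ parts of size at most $2B$, each having at most $w$ out-neighbours outside itself.
\end{lem}
\begin{proof}
Let the parent of $v$ be its first out-neighbour in $\tG$. Its other out-neighbours are out-neighbours of the parent in $\tG$. Attach the vertices without a parent to an artificial root. While at least $B$ vertices remain, take a lowest node $z$ with at least $B$ remaining proper descendants. Each subtree below $z$ has at most $B$ vertices, so some of them contain between $B$ and $2B$ vertices in total. Remove these as one part. Their out-neighbours outside the part lie in the clique formed by $z$ and its out-neighbours in $\tG$, and there are none if $z$ is the root. The vertices left at the end form a last part, with no outside out-neighbours.
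\end{proof}

\section{Approximate structure}\label{s:approx}

By passing to subsequences, we may assume in Theorem \ref{t:main}(a) that either $m=o(p^2)$ or $m/\binom p2$ has a limit in $(0,1)$. We call these the sparse and the dense case.

\subsection{The sparse case}

For $\lambda\to0$ put
\begin{equation}\label{e:par}
a=\log\frac1\lambda,\qquad K=\frac{p\lambda}{a},\qquad d=\lambda K,\qquad \Phi=pd=aK^2,\qquad \beta=\frac{\log(p\lambda)}{d}.
\end{equation}
A clique on $c$ vertices has weight about $e^{-ac^2/2}$, and allowing arbitrary edges from it to the other vertices contributes about $e^{p\lambda c}$. The best size is thus $K$, and the gain is $e^{\Phi/2}$ per clique. We assume that $d\ge c_0\log p$ for some constant $c_0>0$. Then $a\le\log p=O(d)$ and $\beta=O(1)$.

For $G\in\cG_k(p)$, let $P_0$ be its $a^{-1/10}K$-core, and form the codes relative to $P_0$ and any perfect elimination ordering. Define $x,y,s\ge0$ by
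\[
e(P_0)=x^2K^2/2,\qquad \text{clique number of }\tG[P_0]=yK,\qquad \sum_{u\notin P_0}i(u)=sp .
\]

\begin{lem}\label{l:master}
Apart from a family of total weight at most $1$, the graphs with given $x,y,s$ have total weight at most $\exp\{(\psi+o(1))\Phi\}$, where
\[
\psi=\frac{k-s}{2}+\beta\min(s,1)-\frac12\big(x-\sqrt{k-s}\big)^2-\big(x\sqrt{k-s}-y\big)_+ .
\]
Moreover
\begin{equation}\label{e:Z}
\log Z_k(\lambda)=\Big(\max\Big\{\frac k2,\frac{k-1}2+\beta\Big\}+o(1)\Big)\Phi .
\end{equation}
\end{lem}

\noindent
The proof is in Supplemental Section \ref{a:master}. The two terms in \eqref{e:Z} come from $k$ cliques with an independent set, and from $k-1$ cliques with a tree.

Now let $(1+\varepsilon)kp\log p\le m=o(p^2)$, and choose $\lambda\to0$ so that $k\Phi=m$. Then
\begin{equation}\label{e:par2}
d=\frac m{kp},\qquad K^2=\frac m{ka},\qquad a\sim\frac12\log\frac{p^2}m,\qquad \log(p\lambda)=\frac12\log p+o(d).
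\end{equation}
In particular $\limsup\beta<1/2$. Fix $k$ disjoint cliques of size $\lfloor K\rfloor$, and place the other $(1-o(1))m$ edges among the $(1+o(1))m/\lambda$ pairs joining their union to the other vertices. This gives $\lambda^mN_k(p,m)\ge e^{-m/2}e^{m-o(m)}$. Together with \eqref{e:Z},
\begin{equation}\label{e:Nm}
\lambda^mN_k(p,m)=e^{m/2+o(m)} .
\end{equation}

\begin{lem}\label{l:sparse}
In this setting put $\theta=\lambda/(1+\lambda)$. There are $\eta\to0$ with $\eta\ge a^{-1/10}$ and a family $\cF\subset\cG_k(p,m)$, omitting a proportion $o((k+1)^{-p})$, such that the $\eta K$-core $P$ of each $G\in\cF$ has the following properties.
\begin{enumerate}[(S1)]
\item $|P|\sim kK$ and $m-e(P)\sim\theta|P|(p-|P|)$. If $k\ge2$, a positive proportion of the pairs in $P$ are non-edges.
\item $\tG[P]$ has a clique with $|P|-o(\eta K)$ vertices.
\item In any $k$-split partition of $G$, all $k$ cliques have $(1+o(1))K$ vertices.
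\end{enumerate}
Also, all but $o(K)$ vertices of $G[P]$ have degree $(1+o(1))K$.
\end{lem}
\begin{proof}
There are polynomially many triples $(x,y,s)$. By Lemma \ref{l:master} and \eqref{e:Nm}, for fixed $\zeta\in(0,1/2)$ the graphs with $\psi<k/2-\zeta$ form a proportion at most $e^{-\zeta\Phi/2}$ of $\cG_k(p,m)$. Let $\zeta\to0$ slowly, and let $\cF$ consist of the other graphs. As $\Phi\ge p\log p$, the omitted proportion is as claimed.

Since $\limsup\beta<1/2$, the graphs in $\cF$ have $s=o(1)$, $x=\sqrt k+o(1)$ and $y\ge k-o(1)$. Let $U_0$ be a largest clique of $\tG[P_0]$. By (G4), $|U_0|\sim kK$ and $e(P_0)-e(U_0)\le\delta K^2$ for some $\delta\to0$. Put $r_v=(1+\deg_{G[U_0]}v)/K$. Then (G4) also gives $\sum_{v\in U_0}(r_v+r_v^{-1}-2)=o(K)$. So all but $o(K)$ vertices of $U_0$ have $r_v=1+o(1)$.

Take $\eta=\max(\delta^{1/3},a^{-1/10})$. Then $P\subset P_0$, and $P$ contains the vertices just found. Counting the edges of $G[P]$ that meet $P\setminus U_0$ gives $|P\setminus U_0|\le2\delta K/\eta=o(\eta K)$. This proves (S1), (S2) and the last assertion.

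For (S3), an independent set meets $U_0$ in at most $k$ vertices, so the $k$ cliques cover all but $o(K)$ vertices of $P$. Since $e(P)\sim kK^2/2$, convexity shows that each meets $P$ in $(1+o(1))K$ vertices. A clique this large lies inside the $\eta K$-core.
\end{proof}

\subsection{The dense case}

\begin{lem}\label{l:dense}
Let $m/\binom p2$ have a limit in $(0,1)$. There are constants $\theta\in(0,1)$ and $K/p\in(0,1/k)$, a sequence $\eta\to0$ with $\eta\ge p^{-1/10}$, and a family $\cF\subset\cG_k(p,m)$ omitting a proportion $o((k+1)^{-p})$, such that the following holds.

Each $G\in\cF$ has a partition $C_0,\dots,C_k$ with $|C_i|=\lfloor K\rfloor$ for $i\ge1$. In cut norm, $G$ is within $o(p^2)$ of the weighted graph equal to $0$ inside $C_0$, to $1$ inside the other parts, and to $\theta$ between parts. Let $P$ be the set of vertices having at most $\eta K$ non-neighbours in one of $C_1,\dots,C_k$. Then (S1)--(S3) hold, and so do the following.
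\begin{enumerate}[(D1)]
\item Every $S\subset V\setminus P$ with $\alpha(S)\le k$ has $o(\eta K)$ vertices.
\item For $v\notin P$, the set $P\setminus N(v)$ contains $\lfloor\eta K/2\rfloor$ disjoint independent $k$-sets.
\end{enumerate}
\end{lem}

\noindent
The proof is in Supplemental Section \ref{a:dense}. In the dense case we put $\lambda=\theta/(1-\theta)$. In both cases $\lambda=O(1)$, $p-|P|$ is of order $p$, and
\begin{equation}\label{e:scales}
\log p=o(\eta p\lambda^2),\qquad (1+\lambda)^{-\eta K/3}=o(\eta).
\end{equation}
In the sparse case these follow from $p\lambda^2=da$, $\eta\ge a^{-1/10}$ and $d\ge\log p\ge a$.

\section{Exact structure}\label{s:exact}

In this section $m$ is as in Theorem \ref{t:main}(a), and we treat the two cases together. Let $G\in\cF$, let $U$ be a largest clique of $\tG[P]$, and use an ordering that ends with $U$. Let $F$ be the graph of non-edges of $\tG[P]$, and put
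\[
X=\{v\in P:\deg_Fv>\eta K\},\qquad P'=P\setminus X,\qquad F_0=F[P'],\qquad H=G[P']\cup F_0 .
\]
By (S2), $X\subset P\setminus U$. An independent set of $H$ is a clique of $\tG$, so $H$ has independence number at most $k$. We call $(P',H)$ the \emph{frame} of $G$. For a given frame put
\[
Y=|P'|(p-|P'|),\qquad M=m-|E(H)|,\qquad \theta_*=M/Y,\qquad \lambda_*=\theta_*/(1-\theta_*).
\]
The graphs $H$ and $G[P]$ differ in $o(K^2)$ edges, so $\lambda_*\sim\lambda$ by (S1). In this section weights are computed with $\lambda_*$.

Call $u\notin P$ \emph{defective} if it has an out-neighbour outside $P$. The code of any other $u\notin P$ is just $N^+(u)$, a clique of $\tG[P]$. The vertices of $U$ have empty codes.

\begin{lem}\label{l:three}
With a modification of the code in the dense case, under which Lemma \ref{l:code} remains true, the following bounds hold. The sets of possible codes in (a) and (b) depend only on $P$ and $G[P]$.
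\begin{enumerate}[(a)]
\item The possible codes of a vertex of $P$ have total weight $e^{o(\eta p\lambda^2)}$.
\item The possible codes of a defective vertex have total weight at most $\rho(1+\lambda_*)^{|U|}$, where $p\rho\to0$.
\item Fix the frame and $X$. The total weight of the possible sets of edges of $G[P]$ meeting $X$, multiplied by the number of ways to assign $\lceil\eta K\rceil$ vertices of $P$ to each vertex of $X$, is at most $\{e^{-\eta p\lambda/3}(1+\lambda_*)^{|P'|}\}^{|X|}$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Sparse case.} By (G5), all lists have length $o(K)$. So the weight in (a) is at most $(p+1)^ke^{o(d)}=e^{O(d)}$, and $d=o(\eta p\lambda^2)$.

Lemmas \ref{l:Q}(b) and \ref{l:sparse} give $Q_j(P)\le e^{(j+o(1))d}$, while $(1+\lambda_*)^{|U|}=e^{(k+o(1))d}$. Summing over the number of pivots, we may take $\rho=e^{o(d)}\sum_{i=1}^k(p\lambda e^{-d})^i$. By \eqref{e:par2},
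\[
p\rho\le p^{3/2}e^{-d+o(d)}\to0,
\]
because $d\ge(1+\varepsilon)\frac32\log p$. This is where the threshold enters.

Each vertex of $X$ has at least $\eta K-|X|\ge\eta K/2$ neighbours in $P'$. Its contribution to (c) is therefore at most $4^{|P|}\lambda_*^{\eta K/2}\le e^{-\eta p\lambda/3}$, since $aK=p\lambda$ and $\eta a\to\infty$.

\emph{Dense case.} Record $N^+(u)\setminus P$ as before. By (D1), this part of a code has total weight $e^{o(\eta K)}$, which proves (a). Let $u$ be defective, with first pivot $v$. Order $P$ so that $\lfloor\eta K/2\rfloor$ sets as in (D2) come first, by a rule depending only on $G[P]$ and $N(v)\cap P$. Record $N^+(u)\cap P$ by its positions in this order. The decoding in Lemma \ref{l:code} works as before. Since $\alpha(N^+(u))\le k$, none of these $k$-sets lies inside $N^+(u)$. The possible sets of positions thus have total weight at most $(1+\lambda_*)^{|P|}(1-\theta_*^k)^{\lfloor\eta K/2\rfloor}$. By (S2), (b) holds with $\rho=e^{-c\eta K}$ for some $c>0$.

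For (c), any set of $(1+o(1))K$ vertices which spans $o(p^2)$ non-edges of $H$ is within $o(p)$ vertices of some $C_i$ with $i\ge1$, by the cut norm bound. So the frame determines $C_1,\dots,C_k$ up to their order and $o(p)$ vertices. Each vertex of $X$ is adjacent to almost all of one of them. Its contribution is at most $e^{o(p)}\theta_*^K(1+\lambda_*)^{|P'|}$, which suffices as $\eta\to0$.
\end{proof}

\begin{lem}\label{l:frame}
Uniformly over frames, all but $o\big(\binom YM\big)$ of the graphs in $\cF$ with frame $(P',H)$ have $G[P']=H$ and no edge inside $V\setminus P'$.
\end{lem}
\begin{proof}
The number of graphs in a family is $\lambda_*^{-m}$ times its weight. By Stirling's formula,
\begin{equation}\label{e:stir}
\lambda_*^{-M}(1+\lambda_*)^Y=O(\sqrt M)\binom YM .
\end{equation}

\emph{Step 1: $X$ and $F_0$ are empty.} Extend a maximal matching of $F_0$ to a maximal subgraph $F_1\subset F_0$ of maximum degree at most $\lceil1/\theta_*\rceil$. Let $f$ be its number of edges, and let $r=|X|$. Deleting $X$ and the ends of the matching from $P$ leaves a clique of $\tG$. Hence $|P\setminus U|\le r+2f$. We fix $(r,f)\ne(0,0)$ and bound the weight in four parts.

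First, the choices of $X$, of $U$ and of the codes of $P\setminus U$ contribute $\exp\{o(\eta p\lambda^2)(r+f)\}$, by Lemma \ref{l:three}(a) and \eqref{e:scales}.

Second, $G[P']$ has weight $\lambda_*^{|E(H)|-|E(F_0)|}$. Each edge of $F_0\setminus F_1$ has an end of degree $\lceil1/\theta_*\rceil$ in $F_1$, and there are at most $2\theta_*f$ such vertices. Since $F_0$ has maximum degree at most $\eta K$,
\[
\sum_{F_0}\lambda_*^{-|E(F_0)|}\le\Big(\frac{p^2}{\lambda_*}\Big)^f\Bigg\{\sum_{j\le\eta K}\binom{|P'|}j\lambda_*^{-j}\Bigg\}^{2\theta_*f}=\exp\{o(p\lambda^2)f\}.
\]
Here the inner sum is $e^{o(p\lambda)}$: it is $e^{O(K+\eta aK)}$ in the sparse case and $e^{o(p)}$ in the dense case.

Third, we choose the edges of $G[P]$ meeting $X$, and $\lceil\eta K\rceil$ of the $F$-neighbours of each vertex of $X$. Lemma \ref{l:three}(c) bounds this contribution.

Fourth, we choose the codes outside $P$. Let $Z_0$ be the total weight of the subsets of $P'$ containing no edge of $F_0$. These include all subsets of $U$, so $Z_0\ge(1+\lambda_*)^{|U|}$. For $F_1$ we have $\mu=\theta_*^2f$ and $\bar\Delta\le3\mu$ in (P1). Therefore
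\[
Z_0\le(1+\lambda_*)^{|P'|}e^{-\theta_*^2f/3}.
\]
A clique of $\tG[P]$ is either counted in $Z_0$, or contains a vertex of $X$ and avoids its chosen $F$-neighbours. By (S2) and \eqref{e:scales}, the sets of the second kind have total weight at most $r\lambda_*(1+\lambda_*)^{|P|-\eta K}=o(\eta\lambda r)Z_0$. Adding the defective codes, the vertices outside $P$ contribute at most
\[
\big\{Z_0(1+o(\eta\lambda r)+\rho)\big\}^{p-|P|}.
\]

Multiply the four bounds, and note that $r|P'|+(p-|P|)|P'|=Y$. For some $c>0$, the weight for the given $(r,f)$ is at most
\[
\lambda_*^{|E(H)|}(1+\lambda_*)^Y\exp\{p\rho-\eta p\lambda r/4-cp\lambda^2f\}.
\]
By \eqref{e:scales} and \eqref{e:stir}, the number of graphs with $(r,f)\neq(0,0)$ is $o\big(\binom YM\big)$.

\emph{Step 2: no vertex is defective.} Now $P=P'=U$ and $G[P]=H$. Choose $t\ge1$ defective vertices and their codes. The remaining edges, say $j$ of them, lie among the $Y_t=Y-t|P|$ pairs joining $P$ to the other vertices. We have
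\[
\binom{Y_t}{j}\le b_t\lambda_*^{-j}(1+\lambda_*)^{Y_t},
\]
where $b_t$ is the largest point probability of the binomial law with parameters $Y_t$ and $\theta_*$. Here $b_t=O(M^{-1/2})$ for $t\le(p-|P|)/2$, and $b_t\le1$ always. By Lemma \ref{l:three}(b) and \eqref{e:stir}, the number of graphs with a defective vertex is at most
\[
O(\sqrt M)\binom YM\sum_{t\ge1}b_t(p\rho)^t=o\Big(\binom YM\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(a)]
Consider all pairs $(G,P')$ such that $G$ has $m$ edges, $\alpha(P')\le k$, the set $V\setminus P'$ is independent, and $(|P'|,e(P'))$ agrees with the numbers of vertices and edges in the frame of some graph in $\cF$. Let $N^*$ be the number of these pairs. Each choice of $P'$ and $G[P']$ contributes $\binom YM$ of them.

Call a pair \emph{firm} if every vertex of $P'$ has more than $k$ neighbours outside $P'$. Almost all pairs are firm, since the expected number of such neighbours is of order $p\lambda$, which is much larger than $\log p$. A graph belongs to at most one firm pair. Indeed, suppose $(G,P')$ and $(G,P'')$ are pairs and $v\in P'\setminus P''$. The neighbours of $v$ outside $P'$ form an independent subset of $P''$, so there are at most $k$ of them. By (G1) it follows that $N^*\le(1+o(1))N_k(p,m)$.

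By Lemma \ref{l:frame}, all but $o(N^*)$ graphs in $\cF$ belong to a pair. In all but $o(N^*)$ pairs, $P'$ is a union of $k$ cliques. This is trivial for $k=1$. For $k\ge2$ it follows from (S1) and (P2), applied to the complement of $G[P']$. Hence almost all graphs in $\cG_k(p,m)$ are $k$-split. The sizes of the cliques follow from (S3) and \eqref{e:par2}.

The sum in \eqref{e:formula} counts graphs together with an ordered $k$-split partition, so it is at least $(1-o(1))k!\,N_k(p,m)$. A graph has at most $(k+1)^p$ partitions, so the graphs outside $\cF$ contribute $o(N_k(p,m))$. By (S3), it remains to consider partitions with all clique sizes $(1+o(1))K$. Given such a partition, the edges between parts form a uniformly random set of density $(1+o(1))\theta$. With probability tending to one:
\begin{enumerate}[(i)]
\item every vertex of a clique has more than $k$ neighbours in $C_0$;
\item no two of the cliques contain completely joined sets of size $\lceil\log^2p\rceil$;
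\item for $i\ge1$, no vertex outside $C_i$ has more than $(1+\theta)K/2$ neighbours in $C_i$.
\end{enumerate}
Two such partitions of one graph have the same $C_0$, by the argument for firm pairs. By (ii), each clique of the second has all but $o(K)$ of its vertices in one clique of the first. By (iii), it is contained in that clique. So the partitions agree up to the order of the cliques, and the sum is at most $(1+o(1))k!\,N_k(p,m)$.
\end{proof}

\section{Illustrations and Applications}\label{s:app}

\subsection{Comparing GB graphs with decomposable graphs}

By Theorem \ref{t:count}(a), the number of GB graphs on $p$ vertices is asymptotic to
\[
\vartheta_2(p)\,\frac{3^{p+3/2}}{4\pi p}\,2^{p^2/3}.
\]
They outnumber decomposable graphs by a factor $2^{p^2/12+O(p)}$, and form a proportion $2^{-p^2/6+O(p)}$ of all graphs. So the high proportions seen for $p\le10$ do not persist.

For $(2+\varepsilon)p\log p\le m=o(p^2)$, the ratio of the two counts is $(2+o(1))^{m/2}$. In this range the logarithm of either count is asymptotically half the logarithm of the number of all graphs with $m$ edges. For $p\le m=O(p)$ the ratio is only $p^{o(p)}$.

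\subsection{What the usual priors assume}

Take any prior on GB graphs which is uniform given $m$, and let $(3+\varepsilon)p\log p\le m=o(p^2)$. Given $m$, almost all of its mass is on one kind of model. There are two cliques, each of about $\sqrt{m/\log(p^2/m)}$ variables, and all other variables are conditionally independent given these. Joining the two cliques makes the graph decomposable and adds only about $m/\log(p^2/m)=o(m)$ edges.

Such models differ sharply from typical sparse models. The maximum likelihood estimator cannot exist unless the sample size is at least the size of the largest clique (Buhl, 1993). A uniformly random graph with $m$ edges has maximum degree $O(m/p)$ with high probability, and then $O(m/p)$ observations suffice (Gross and Sullivant, 2018). This is of smaller order. Thus restricting a prior to GB graphs, or to decomposable graphs, places a strong belief in large cliques, even when the number of edges is small.

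\appendix
\section*{Supplemental Document}
\section{Proofs}

\subsection{Proof of Lemma \ref{l:master}}\label{a:master}

\emph{Step 1: crude bounds.} Use the code relative to the empty set. Suppose that the maximum out-degree is $D$, and that some $h$ vertices have out-degrees with sum at least $z$. Each of these vertices has at most $(p+1)^k2^{kD}$ possible codes. The codes of any other vertex have total weight at most $(p+1)^ke^{k\lambda D}$. Since $p\log p=O(\Phi)$ and $p\lambda=aK$, such graphs have total weight at most
\begin{equation}\label{e:crude}
\exp\{A_0\Phi+kaKD+kDh-az\}
\end{equation}
for a constant $A_0$.

By (G4), applied to a largest out-neighbourhood, we can always take $h=D$ and $z=D(D-k)/(2k)$. As $a\to\infty$, \eqref{e:crude} is then at most $e^{-\Phi}$ whenever $D\ge A_1K$, for a large constant $A_1$.

Now let $D\le A_1K$ and $t=a^{-1/10}K$. Take $h=\lceil A_2a^{1/10}K\rceil$ and $z=ht/4$. Then $kDh=o(\Phi)$ and $az\ge A_2\Phi/4$. So \eqref{e:crude} is again at most $e^{-\Phi}$, for a large constant $A_2$.

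After discarding a family of weight at most $pe^{-\Phi}\le1$, we may thus assume that $D\le A_1K$ and that fewer than $h$ vertices have out-degree at least $t/4$. Then $t|P_0|/2\le e(P_0)\le hD+t|P_0|/4$, and so
\[
|P_0|=O(a^{1/5}K)=o(p),\qquad |P_0|^2=o(\Phi).
\]
A clique of $\tG$ with $q$ vertices spans at most $qD$ edges of $G$. By (G4), $\tG$ has clique number at most $w=\lceil2kA_1K\rceil+k$.

\emph{Step 2: the pivots.} From now on use the code relative to $P_0$, and fix $P_0$ and the numbers $i(u)$. We claim that the choices of pivots for the vertices outside $P_0$ have total weight at most
\begin{equation}\label{e:piv}
\exp\{(\beta\min(s,1)+o(1))\Phi\}.
\end{equation}
The bound $(p\lambda)^{sp}=e^{\beta s\Phi}$ is immediate. It suffices if $s\le1$, and also if $d>\log^2p$, since then $\beta=o(1)$.

Otherwise apply Lemma \ref{l:part} with $B=\lceil Kd\rceil$, and let $r=1+p/B\le p\lambda$. There are at most $r^p\le e^{\beta\Phi}$ partitions. There are at most $(p+1)^{rw}=e^{O(p)}$ choices for the outside out-neighbours of the parts. Each pivot then lies in a known set of size at most $2B+w$, so the pivots contribute $\{\lambda(2B+w)\}^{sp}=d^{O(p)}=e^{o(\Phi)}$. This proves \eqref{e:piv}.

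\emph{Step 3: the rest of the code.} There are $e^{o(\Phi)}$ choices for $P_0$, $G[P_0]$, $\tG[P_0]$ and the numbers $i(u)$. The graph $G[P_0]$ has weight $e^{-x^2\Phi/2}$. By (G5), the lists have length $o(K)$, so all sets of positions together contribute $e^{o(\Phi)}$. The pivots of the vertices in $P_0$ contribute $(p+1)^{k|P_0|}=e^{o(\Phi)}$.

Since $1+\lambda|P_0|=e^{o(d)}$, parts (a) and (c) of Lemma \ref{l:Q} bound the total weight of the choices for $R(u)$ by
\[
\exp\big\{d\min\big(x\sqrt{k-i(u)},\,y\big)+o(d)\big\}.
\]
By concavity, $\sum_{u\notin P_0}\sqrt{k-i(u)}\le p\sqrt{k-s}$. Lemma \ref{l:code} now bounds the total weight by
\[
\exp\big\{\big(-x^2/2+\min(x\sqrt{k-s},y)+\beta\min(s,1)+o(1)\big)\Phi\big\}=e^{(\psi+o(1))\Phi}.
\]
Maximizing $\psi$ gives the upper bound in \eqref{e:Z}.

\emph{Step 4: the lower bound.} Fix $j\le k$ disjoint cliques of size $\lfloor K\rfloor$, and allow arbitrary edges between their union and the other vertices. These graphs have total weight $e^{(j/2+o(1))\Phi}$. For $j=k-1$ we may also place any spanning tree on the other vertices. The result is in $\cG_k$, as one sees by joining the union of the cliques to every vertex. By Cayley's formula, the tree multiplies the weight by $(p\lambda)^{p+o(p)}=e^{(\beta+o(1))\Phi}$. \qed

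\subsection{Proof of Lemma \ref{l:dense}}\label{a:dense}

We solve a variational problem over graphons, as Perkins and van der Poel (2025) do for claw-free graphs. The reweighting argument is in the spirit of Marchant and Thomason (2011).

For $\theta\in(0,1)$ let $h$ and $J$ be as in (P3). Put $h_0=h(0)$, $h_1=h(1)$ and $g=(k/h_1+1/h_0)^{-1}$. Let $W_\theta$ be the graphon which equals $1$ on $k$ diagonal blocks of measure $g/h_1$, equals $0$ on one diagonal block of measure $g/h_0$, and equals $\theta$ elsewhere. Then $J(W_\theta)=g$. The edge density of $W_\theta$ is continuous in $\theta$, and tends to $0$ and $1$ at the two ends. Choose $\theta$ so that it equals $\lim m/\binom p2$, and put $K=pg/h_1$.

Let $\mathcal W$ be the closed set of graphons in which every graph outside $\cG_k$ has induced density zero. It contains all limits of graphs in $\cG_k$, including $W_\theta$.

\emph{Step 1: $W_\theta$ is the unique minimizer of $J$ on $\mathcal W$.} Let $W$ be a minimizer, with value $g'\le g$. Multiplying the underlying measure by a bounded probability density keeps $W$ in $\mathcal W$. The first variation therefore gives
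\begin{equation}\label{e:reg}
\int h(W(x,y))\,dy=g'\quad\text{for almost every }x .
\end{equation}
For $f:[0,1]\to[0,1]$ put
\[
T(f)=\int\prod_{i=0}^kf(y_i)\prod_{i<j}\{1-W(y_i,y_j)\}\,dy_0\cdots dy_k .
\]
Suppose that $T(W(x,\cdot))$ had a positive essential infimum. Then, with high probability, every vertex of a large $W$-random graph would have $k+1$ pairwise non-adjacent neighbours. This contradicts (G3) for the first vertex of the ordering. So there are points $x_n$ satisfying \eqref{e:reg} with $T(W(x_n,\cdot))\to0$. Let $f$ be a weak-$*$ limit point of $W(x_n,\cdot)$. Tensor powers also converge weak-$*$, so $T(f)=0$. By convexity, $\int h(f)\le g'$.

Let $A=\{f>0\}$ have measure $u$. Then $g'\ge h_0(1-u)$, and $u>0$ because $g<h_0$. On $A$, the relation $W<1$ has zero density of $(k+1)$-cliques. By Tur\'an's theorem, $W=1$ on a subset of $A^2$ of measure at least $u^2/k$. Integrating \eqref{e:reg} over $A$ gives $g'\ge h_1u/k$. Hence
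\[
1=u+(1-u)\le g'(k/h_1+1/h_0)\le1,
\]
and equality holds throughout. Thus $u=kg/h_1$, and $W=\theta$ on $A\times A^c$. By the equality case of Tur\'an's theorem for graphons, $A$ splits into $k$ equal blocks, with $W=1$ inside them and $W=\theta$ between them.

Finally, $W=0$ almost everywhere on $A^c\times A^c$. Otherwise $K_{k+1,k+1}$ would have positive induced density: place one edge of a perfect matching in each block of $A$, and the last edge in $A^c$. This contradicts (G2), so $W$ is $W_\theta$.

\emph{Step 2: most graphs are close to $W_\theta$.} Fixing one partition shows that $G(p,\theta)$ belongs to $\cG_k(p,m)$ with probability at least $\exp\{-\frac{p^2}2(g+o(1))\}$. Given this event, it is uniform on $\cG_k(p,m)$. By compactness, Step 1 and (P3), the graphs at cut distance at least $\delta$ from $W_\theta$ form a proportion at most $e^{-c(\delta)p^2}$, with $c(\delta)>0$. Let $\delta\to0$ slowly, with $\delta\ge 1/p$. This gives $\cF$ and the partitions. After enlarging $\delta$, the error in cut norm is at most $\delta p^2$.

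\emph{Step 3: the set $P$.} Let $\eta\to0$ more slowly than every positive power of $\delta$. By the cut norm bound, $P$ differs from $C_1\cup\dots\cup C_k$ in $O(\delta p/\eta)$ vertices, and $V\setminus P$ spans $O(\delta p^2/\eta)$ edges. This gives (S1) and, by (G4), (D1).

By the counting lemma, all but $O(\delta p^2/\eta)$ pairs in $P$ have at least $\theta^2|C_0|/2$ common neighbours outside $P$. By (D1), these common neighbours do not form a clique of $\tG$. By (G2), each such pair is an edge of $\tG$, and (S2) follows.

In a $k$-split partition, the cliques cover all but $o(K)$ vertices of $P$, by (S2). No clique of $G$ has more than $(1+o(1))K$ vertices, by the cut norm bound. This gives (S3).

A vertex $v\notin P$ has at least $(1-o(1))\eta K$ non-neighbours in each $C_i\cap P$, $i\ge1$. By the counting lemma, any subsets of $C_1,\dots,C_k$ of size at least $\eta K/4$ have an independent transversal. Choosing transversals greedily gives (D2). \qed

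\subsection{Proof of Theorem \ref{t:count}}\label{a:count}

(a) Formula \eqref{e:formula} holds along every admissible sequence $m$, hence uniformly in $m$. For small $\varepsilon$, the graphs of edge density outside $[\varepsilon,1-\varepsilon]$ number at most $2^{p^2/8}$, even when counted with their partitions. On the other hand $N_k(p)\ge2^{\lfloor p^2/4\rfloor}$. Summing \eqref{e:formula} over $m$ gives
\[
N_k(p)\sim\frac1{k!}\sum_{c_0+\dots+c_k=p}\frac{p!}{c_0!\cdots c_k!}\,2^{\sum_{i<j}c_ic_j}.
\]
Now $\sum_{i<j}c_ic_j=\frac{kp^2}{2k+2}-\frac12\sum_i(c_i-\frac p{k+1})^2$. Stirling's formula and dominated convergence finish the proof.

(b) This is \eqref{e:Nm}, since $\lambda^{-2}=kp^2/(ma)$ and $a\sim\frac12\log(p^2/m)$.

(c) By (G4), $\tG$ has clique number at most $w=k+\lceil\sqrt{2km}\,\rceil$. Apply Lemma \ref{l:part} with $B=\lceil w\log p\rceil$, and let $r=1+p/B$. Both $r$ and $B$ are $p^{1/2+o(1)}$. Choosing the partition, the outside out-neighbours of the parts, and then the edges gives
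\[
N_k(p,m)\le r^p(p+1)^{rw}\binom{3Bp}m=p^{(m+p)/2+o(m)} .
\]
For the lower bound, fix a clique $C$ on $\lfloor\sqrt{p/\log p}\rfloor$ vertices and a disjoint set $W$ of $\lfloor p/\log p\rfloor$ vertices. Join every other vertex to exactly one vertex of $W$. This can be done in $p^{p+o(p)}$ ways. There remain $m'=m-p+O(p/\log p)\ge0$ edges, which we place between $C$ and $W$ in at least $p^{m'/2+o(m)}$ ways. All these graphs are decomposable. \qed

\subsection{Proof of Theorem \ref{t:main}(b)}

Consider the pairs $(P,H)$ in which $H$ is a graph on $P\subset V$ that has at most $m$ edges and is covered by $k$ cliques. Put $Y=|P|(p-|P|)$, $M=m-|E(H)|$ and $q=M/Y$. The number of $k$-split graphs is at most $\sum\binom YM$, summed over these pairs.

By (G4), $|P|=O(\sqrt m)$, so there are $e^{O(m)}$ pairs. If $M<m/2$ or $q>p^{-1/4}$, then $\binom YM\le p^{m/4+o(m)}$. By Theorem \ref{t:count}(c), such pairs contribute $o(N_k(p,m))$.

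For each other pair, $cp^{-1/2}\le q\le p^{-1/4}$ with a constant $c>0$. Partition $P$ into $k$ cliques, and let $C$ be a smallest one. Then
\[
q|C|\le\frac{m}{k(p-|P|)}\le(1-\varepsilon+o(1))\tfrac32\log p .
\]
Starting from $H$, choose $u<v$ outside $P$ and join them. Then place $M-1$ edges between $P$ and $V\setminus P$, with none from $u$ to $C$.

The resulting graph is in $\cG_k(p,m)$. To see this, complete $P$ and join $v$ to all neighbours of $u$ in $P$. Eliminating $u$ first and $P$ last shows that this cover is decomposable. An independent set of $G$ inside one of its cliques lies in $P$, or is a single vertex, or consists of $v$ and vertices of $P\setminus C$. In each case it has at most $k$ vertices.

The number of graphs constructed from $(P,H)$ is
\[
\binom{p-|P|}2\binom{Y-|C|}{M-1}\ge\frac{p^2q}{3}\,e^{-(1+o(1))q|C|}\binom YM\ge p^{3\varepsilon/2-o(1)}\binom YM .
\]
In a uniformly chosen one, each vertex of $P$ has expected degree at least of order $\sqrt p$, and each other vertex has expected degree $O(\log p)$. So in almost all of them, $P$ is the set of vertices of degree at least $p^{1/4}$, and the graph determines $(P,H)$. Summing over the pairs gives $\sum\binom YM\le p^{-\varepsilon}N_k(p,m)$ for large $p$. \qed

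\subsection{Proof of Theorem \ref{t:prior}}\label{a:prior}

With the notation \eqref{e:par}, $d/\log p\to2\gamma^2$ and $\beta\to1/(4\gamma^2)$. For fixed $t$, replacing $\lambda$ by $\lambda e^t$ multiplies $\Phi$ by $e^{2t}+o(1)$, and changes $\beta\Phi=p\log(p\lambda)$ by $o(\Phi)$. Let $j=k-1$ if $\gamma<1/\sqrt2$, and $j=k$ if $\gamma>1/\sqrt2$. For small $|t|$, \eqref{e:Z} gives
\[
\log\mathrm E\,e^{t|E|}=\log\frac{Z_k(\lambda e^t)}{Z_k(\lambda)}=\frac j2(e^{2t}-1)\Phi+o(\Phi).
\]
By Markov's inequality, $|E|/\Phi\to j$ in probability. For every $\gamma$ and $t>0$, the same expression with $j=k$ is an upper bound. So $|E|\le(k+o(1))\Phi$ with probability tending to one in all cases.

Given $|E|=m$, the prior is uniform on $\cG_k(p,m)$. Also $k\Phi=o(p^2)$ and $k\Phi/m_k\to4\gamma^2/3$. If $\gamma>\sqrt3/2$, Theorem \ref{t:main}(a) applies. If $\gamma<\sqrt3/2$, Theorem \ref{t:main}(b) deals with the graphs having at least $p$ edges. Comparing $\lambda$ with $\lambda/2$, the $k$-split graphs with fewer than $p$ edges have total weight at most
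\[
2^p(k+1)^p\Big(\max_{c\ge0}\exp\Big\{\frac{p\lambda c}2-a\binom c2\Big\}\Big)^k=e^{(k/8+o(1))\Phi}.
\]
This is $o(Z_k(\lambda))$ by \eqref{e:Z}. \qed

\end{document}
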